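\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\nm}[1]{\|#1\|_{\rm mean}}
\newcommand{\nv}[1]{\|#1\|_{\rm var}}
\allowdisplaybreaks

\title{Minimax Debiasing of Underreported Data on a Graph\\ without the Null-Space Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of true counts $n$ and discovery probabilities $p$ from one binomial observation at each vertex of a graph, when $\log n$ is close to a linear model and $\log p$ is smooth. The recovery bound of Jiang and Xie needs a null-space condition that fails whenever the model has an intercept. We remove this condition with an estimator that also uses the binomial variance, and we prove a matching lower bound. Under assumptions on the scale of the counts, this gives the minimax risk for $\log n$, up to constant factors, for every weighted graph without isolated vertices and every design of fixed rank. When all counts are comparable we also obtain the minimax risk for $\log p$. For planar or regular graphs and designs of bounded leverage the rate has a closed form, which shows exactly when a model with an intercept can be debiased consistently.
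\end{abstract}

\section{Introduction}

Police records and disease registers contain only part of the events that occur. A common model for the count recorded in region $i$ is $y_i\sim\Bin(n_i,p_i)$, with both the true count $n_i$ and the discovery probability $p_i$ unknown. The mean of $y_i$ determines only the product $n_ip_i$, so further structure is needed to separate the factors.

Jiang and Xie \cite{JX} assume that $u_0=\log n$ is near the column space of a design matrix $X$ and that $v_0=\log p$ is smooth on a graph. Let $H$ be the residual projection of $X$ and $L$ the graph Laplacian. Their algorithm GRAUD splits $\log y$ into two parts $u^*,v^*$ by penalized least squares. Under the condition
\begin{equation}\label{null}
\operatorname{Null}(L)\cap\operatorname{Null}(H)=\{0\},
\end{equation}
their main theorem states, for a connected graph with spectral gap $\lambda_2$, that
\begin{equation}\label{old}
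\|u^*-u_0\|^2\le \Lambda\|\epsilon_y\|^2+u_0^THu_0,\qquad
\|v^*-v_0\|^2\le \Lambda\|\epsilon_y\|^2+v_0^TLv_0/\lambda_2 .
\end{equation}
Here $\epsilon_y=\log y-u_0-v_0$, and $\Lambda\ge1$ diverges as the two null spaces approach each other. Condition \eqref{null} excludes every regression with an intercept. In addition, $\|\epsilon_y\|^2$ adds up the noise of all vertices and is infinite if a single count is zero.

This paper replaces \eqref{old} by matching upper and lower bounds on the risk in the binomial model, with no condition like \eqref{null}. The extra information comes from the ratio of the variance of $y_i$ to its mean, which is $1-p_i$. Regression residuals and roughness of $p$ also add variance, and Theorem~\ref{main} determines how much information survives them. As an illustration, take a connected planar graph with $M$ vertices, a design of bounded leverage with an intercept, counts of order $N$, and probabilities of order $\rho$. If $u_0^THu_0\le\epsilon_u$ and $v_0^TLv_0\le\epsilon_v$, then under our scale assumptions the optimal squared error per vertex for $u_0$ is of order
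\[
\min\Big\{1,\ \frac1{M\rho^2}+\frac{N^2(\epsilon_u+\epsilon_v)^2}{M^2}\Big\}.
\]

\subsection{Related work}

The closest work after \cite{JX} is that of Wu, Jiang and Xie \cite{WJX}, who treat weighted graphs and over-reporting. Their Theorem 1 keeps condition \eqref{null} and has the form \eqref{old}. Neither paper gives a lower bound.

With replicated observations, estimating $n$ from the mean and variance is classical \cite{Haldane,DR}. Hall \cite{Hall} obtained relative errors of order $1/(p\sqrt M)$ from $M$ replicates when $p$ is small, and Schmidt-Hieber et al.\ \cite{SH} analyzed the posterior in that regime. The term $1/(M\rho^2)$ above is the same rate, here attained without replicates. When the true counts are Poisson, only the product of intensity and reporting probability enters the likelihood; see Brennan et al.\ \cite{Brennan}. Barker et al.\ \cite{Barker} showed by examples that abundance estimates are fragile under uncontrolled variation. Our lower bound quantifies this difficulty in the graph model.

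We use several existing ideas. Wang et al.\ \cite{WBCL} analyzed variance estimation from differences on an interval and showed that a rough mean can hide a change of variance. Madrid Padilla \cite{MP} studied variance estimation on graphs. Describing a minimax risk by a modulus of continuity follows Donoho and Liu \cite{DL}. Building an estimator from pairwise tests is the method of Le Cam and Birg\'e \cite{Birge}, and linear tests between convex sets are developed in \cite{GJN}. The term $\Psi$ below is the usual rate for denoising a smooth graph signal; see \cite{KvZ}. Our contribution is the rate $\Omega$, together with the degree-weighted variance test and the exact binomial mixtures that prove it.

Section~\ref{setting} describes the model and Section~\ref{alg} the estimator. Section~\ref{thy} states the results, Section~\ref{ex} gives examples, and Section~\ref{con} concludes. Proofs are in the Appendix.

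\section{Problem setting}\label{setting}

Let $G$ be an undirected graph on $M\ge2$ vertices with weights $A_{ij}\ge0$, no loops, and degrees $d_i=\sum_jA_{ij}>0$. Its Laplacian satisfies $f^TLf=\frac12\sum_{i,j}A_{ij}(f_i-f_j)^2$. It has eigenvalues $0=\lambda_1\le\dots\le\lambda_M$ and orthonormal eigenvectors $\psi_1,\dots,\psi_M$. We put $\lambda_{M+1}=\infty$ and $1/0=\infty$. The design $X$ has $M$ rows and rank $K$, and $H$ is the orthogonal projection onto $\col(X)^\perp$. The Euclidean norm is $\|\cdot\|$. Scalar functions and the product $\odot$ act entrywise.

We observe independent counts $y_i\sim\Bin(n_i,p_i)$ and write $u_0=\log n$, $v_0=\log p$. The orders of magnitude are described by a vector $\bar u=(\log N_1,\dots,\log N_M)^T\in\col(X)$, a number $\rho\in(0,1/4]$, and a constant $\kappa\ge1$. For $\epsilon_u,\epsilon_v>0$ define
\begin{align*}
\mathcal U&=\{u\in\R^M:\ \|u-\bar u\|_\infty\le\kappa,\ u^THu\le\epsilon_u\},\\
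\Theta&=\{(n,p)\in\mathbb N^M\times(0,1]^M:\ u_0\in\mathcal U,\ \|v_0-(\log\rho)\one\|_\infty\le\kappa,\ v_0^TLv_0\le\epsilon_v\}.
\end{align*}
Probabilities up to $1$ are allowed when $\rho e^\kappa\ge1$. The minimax risks are
\[
R_u=\inf_{\hat u}\sup_\Theta\E\|\hat u-u_0\|^2,\qquad
R_v=\inf_{\hat v}\sup_\Theta\E\|\hat v-v_0\|^2,
\]
where estimators may depend on the quantities that define $\Theta$. Throughout,
\[
\mu_i=\rho N_i,\qquad \mu=\min_i\mu_i,\qquad \epsilon_0=\sum_iN_i^{-2},\qquad
w_i=\frac1{N_i(\epsilon_u+\epsilon_v/d_i)}.
\]

\section{Proposed debiasing algorithm}\label{alg}

The algorithm compares candidates for $u_0$ in pairs. It uses the means of the counts when these separate the two candidates, and the variances otherwise. With $\sigma_i^2=\max(\epsilon_u,1/\mu_i)$, the two kinds of separation are measured by
\begin{align}
\nm f^2&=\min_g\Big\{\sum_i\frac{(f_i-g_i)^2}{\sigma_i^2}+\frac{g^TLg}{\epsilon_v}\Big\},\label{nmean}\\
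\nv f&=\min_{a+b=f}\Big\{\rho\|a\|+\sum_iw_i|b_i|\Big\}=\max_{\phi\in\Phi}\phi^Tf,\label{nvar}
\end{align}
where $\Phi=\{\phi:\|\phi\|\le\rho,\ |\phi_i|\le w_i\text{ for all }i\}$. The equality in \eqref{nvar} is norm duality. Since $\nm\cdot$ is a seminorm, $\|f\|_*=\nm f+\nv f$ is a norm.

To measure its variance, each vertex is compared with another vertex. A neighbor is not always a good choice: in a star, every comparison would contain the noise of the center. We use the following rule. Each vertex $i$ independently picks a neighbor $k(i)$, with $\PP(k(i)=k)=A_{ik}/d_i$. For each $k$, list the vertices that picked $k$ as $i_1,i_2,\dots$ in order of nonincreasing degree, breaking ties by index. Set $j(i_1)=k$ and $j(i_l)=i_{l-1}$ for $l\ge2$. Define the deterministic matrix $W_{ij}=\PP(j(i)=j)$.

For $u,u'\in\mathcal U$, put
\[
h=u'-u,\quad t=\|h\|_*,\quad \nu_i=e^{u_i},\quad z_i=\frac{y_i}{\rho\nu_i},\quad
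\hat V_i=\frac{y_i(\nu_i-y_i)}{\rho^2\nu_i^2(\nu_i-1)} .
\]

\paragraph{Mean test, used if $\nm h\ge t^{1/3}$.}
Let $\mathcal Q=\{q\in[e^{-3\kappa},e^{3\kappa}]^M:\nm q\le6e^{3\kappa}\}$. Among the $\phi$ with $\phi^Tf\le\nm f$ for all $f$, take one that maximizes the gap
\[
\min_{q\in e^h\odot\mathcal Q}\phi^Tq-\max_{q\in\mathcal Q}\phi^Tq .
\]
Then $u'$ wins if $\phi^Tz$ exceeds the average of this minimum and maximum. Otherwise $u$ wins.

\paragraph{Variance test, used if $\nm h<t^{1/3}$.}
Take $\phi\in\Phi$ with $\phi^Th=\nv h$ and compute
\begin{equation}\label{Z}
Z=\sum_{i,j}N_i\phi_iW_{ij}\big[(z_i-z_j)^2-\hat V_i-\hat V_j\big].
\end{equation}
Then $u'$ wins if $Z>e^{-9\kappa}t/4$. Otherwise $u$ wins.

\paragraph{Algorithm 1.} Let $t_0=t_0(\kappa)$ be the constant in Proposition~\ref{test}.
\begin{enumerate}
\item Fix a maximal set $\mathcal N\subset\mathcal U$ whose points are at $\|\cdot\|_*$-distance at least $5$ from each other.
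\item Test once, in a fixed order, each pair in $\mathcal N$ at distance at least $t_0$.
\item Let $\Delta(u)$ be the largest distance from $u$ to a candidate that beats it, or $0$ if there is none. Output a minimizer $\hat u$ of $\Delta$ over $\mathcal N$.
\item Let $s\in\{1,\dots,M\}$ minimize $s/\mu+\epsilon_v/\lambda_{s+1}$, and let $P_s$ project onto the span of $\psi_1,\dots,\psi_s$. Clip the entries of $P_s(y\odot e^{-\hat u})$ to $[\rho e^{-\kappa},\min(1,\rho e^\kappa)]$ and output their logarithms $\hat v$.
\end{enumerate}
Under the assumptions below, $|\mathcal N|\le(4\kappa\max_iN_i+9)^K$. Each test requires one convex program.

\section{Theoretical Analysis}\label{thy}

\subsection{Properties of the Binomial Distribution}

We make two assumptions on the scale of the counts. Here $C_0$ is a sufficiently large absolute constant.

\begin{assumption}\label{a1}
$\mu\ge1$, and $N_i\le e^\kappa N_j$ whenever $A_{ij}>0$.
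\end{assumption}

\begin{assumption}\label{a2}
$\min_iN_i\ge\max(2e^\kappa,C_0\log M)$ and $\epsilon_u\ge C_0\epsilon_0$.
\end{assumption}

\begin{remark}
Assumption~\ref{a1} allows a constant fraction of the observations to be zero. It also lets the counts range over many orders of magnitude across the graph. Rounding $N_i$ to an integer can change its logarithm by order $1/N_i$, so the condition on $\epsilon_u$ asks that the model leave room for rounding. The upper bounds use only $\min_iN_i\ge2e^\kappa$ and $\epsilon_u\ge\epsilon_0$ from Assumption~\ref{a2}. For smaller $\epsilon_u$ they hold with $\epsilon_0$ in its place.
\end{remark}

The first lemma explains the variance test: the sign of a bias reveals whether a candidate $\nu$ is above or below $n$.

\begin{lemma}\label{ident}
If $y\sim\Bin(n,p)$ and $\nu>1$, then
\[
\Var(y)-\E\frac{y(\nu-y)}{\nu-1}=\frac{(np)^2}{\nu-1}\Big(1-\frac\nu n\Big).
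\]
\end{lemma}

The next two lemmas serve the lower bound. Write $\mathsf H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

\begin{lemma}\label{hell}
Let $P=\Bin(n,p)$ and $Q=\Bin(n',p')$ with $0<p,p'\le1/2$.
\begin{enumerate}
\item[(a)] If $n=n'$, then $\mathsf H^2(P,Q)\le2(\sqrt{np}-\sqrt{np'})^2$.
\item[(b)] If $n<n'$ and $np=n'p'$, then $\mathsf H^2(P,Q)\le16p^2(n'/n-1)^2$.
\end{enumerate}
\end{lemma}

Classical facts about uniform samples write a binomial law exactly as a mixture of binomial laws with fewer trials. The randomness can be placed entirely in $n$ or entirely in $p$.

\begin{lemma}\label{mix}
Let $U_1,\dots,U_b$ be independent and uniform on $[0,1]$, with order statistics $U_{(l)}$ and $U_{(b+1)}=1$. For $x\in(0,1)$ let $y=\#\{l:U_l\le x\}$. Define $(n,T)$ in one of two ways.
\begin{enumerate}
\item[(a)] Fix $T\in(0,1]$ and let $n=\#\{l:U_l<T\}$. Then $n\sim\Bin(b,T)$.
\item[(b)] Fix $1\le n\le b$ and let $T=U_{(n+1)}$. Then $-\log T$ has the law of $\sum_{j=n+1}^bE_j/j$, with $E_j$ independent standard exponential variables.
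\end{enumerate}
In both cases put $p=x/T$. On the event $\{p\le1\}$, the conditional law of $y$ given $(n,p)$ is $\Bin(n,p)$.
\end{lemma}

\subsection{Recovery Guarantee}

We begin with the properties of $W$ and of the tests.

\begin{lemma}\label{W}
The matrix $W$ has zero diagonal, row sums $1$, and column sums at most $2$. If $W_{ij}>0$, then $i$ and $j$ are joined by a path of at most two edges. For every $f$,
\[
\sum_{i,j}d_iW_{ij}(f_i-f_j)^2\le8f^TLf .
\]
\end{lemma}

\begin{proposition}\label{test}
Under Assumptions~\ref{a1} and~\ref{a2}, there is $t_0=t_0(\kappa)$ with the following property. Let $u,u'\in\mathcal U$ satisfy $t=\|u-u'\|_*\ge t_0$, and let $(n,p)\in\Theta$. If one of the two candidates is within $\|\cdot\|_*$-distance $5$ of $u_0$, then for every $r\ge1$ it loses with probability at most $C(r,\kappa)t^{-r}$.
\end{proposition}

To state the rate, let $J(h)=\sum_i\min(\rho^2h_i^2,w_i|h_i|)$. Let $\mathcal D$ be the set of pairs $(h,g)\in\R^M\times\R^M$ with
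\begin{equation}\label{D}
\|h\|_\infty\le1,\quad h^THh\le\epsilon_u,\quad g^TLg\le\epsilon_v,\quad
\sum_i\mu_i(h_i-g_i)^2\le1,\quad J(h)\le1 .
\end{equation}
A pair stands for the change $(u,v)\mapsto(u+h,v-g)$. The first three constraints say that the model permits this change. The fourth says that the means do not reveal it, and the fifth that the variances do not reveal it. Define
\[
\Omega=\max_{(h,g)\in\mathcal D}\|h\|^2,\qquad
\Psi=\min_{1\le s\le M}\Big\{\frac s\mu+\frac{\epsilon_v}{\lambda_{s+1}}\Big\}.
\]

\begin{theorem}\label{main}
Under Assumptions~\ref{a1} and~\ref{a2}, the following hold for every graph and design as in Section~\ref{setting}.
\begin{enumerate}
\item[(a)] Algorithm 1 satisfies
\[
\sup_\Theta\E\|\hat u-u_0\|^2\le C\Omega,\qquad \sup_\Theta\E\|\hat v-v_0\|^2\le C(\Omega+\Psi),
\]
where $C$ depends only on $K$ and $\kappa$.
\item[(b)] $R_u\ge c\,\Omega$ for an absolute constant $c>0$.
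\item[(c)] If $\max_iN_i\le e^\kappa\min_iN_i$, then $R_v\ge c'(\Omega+\Psi)$, where $c'>0$ depends only on $\kappa$.
\end{enumerate}
\end{theorem}

For a connected graph, condition \eqref{null} says that $H\one\ne0$. In that case, dropping the first and last constraints of \eqref{D} gives a bound of the type \eqref{old}.

\begin{corollary}\label{compare}
Under Assumptions~\ref{a1} and~\ref{a2}, if $G$ is connected and $\delta=\|H\one\|^2/M>0$, then
\[
\sup_\Theta\E\big(\|\hat u-u_0\|^2+\|\hat v-v_0\|^2\big)\le\frac{C(K,\kappa)}\delta\Big(\frac1\mu+\epsilon_u+\frac{\epsilon_v}{\lambda_2}\Big).
\]
\end{corollary}

The noise term here is $\max_i1/\mu_i$. The term $\|\epsilon_y\|^2$ in \eqref{old} has typical size $\sum_i(1-p_i)/(n_ip_i)$, which can be larger by a factor of order $M$.

\begin{remark}
The first inequality in \eqref{old} omits a necessary dependence on $v_0^TLv_0$. Take a single edge, $X=(1,2)^T$, a large even $k$, and $y=(k/2,k^2/2)$. Consider $n=(k,k^2)$ and $n=(k+1,(k+1)^2)$, each with $p_i=y_i/n_i$. In both cases \eqref{null} holds, $\epsilon_y=0$, $u_0^THu_0=0$, and $v_0^TLv_0\le k^{-2}$. The inequality would force $u^*$ to equal two different vectors. Our proofs do not use \eqref{old}.
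\end{remark}

For many graphs and designs, $\Omega$ has a closed form.

\begin{corollary}\label{closed}
Let Assumptions~\ref{a1} and~\ref{a2} hold, put $N=\min_iN_i$, and let $\bar d$ be the average degree. Suppose that
\[
\max_iN_i\le e^\kappa N,\qquad \bar d\le\ell\min_id_i,\qquad \max_i(I-H)_{ii}\le\ell/M .
\]
Let $\gamma\ge0$ be the smallest eigenvalue of $H/(\epsilon_u+1/\mu)+L/\epsilon_v$. Then, up to factors that depend only on $K,\kappa,\ell$,
\begin{equation}\label{rate}
R_u\asymp\min\Big\{M,\ \frac1\gamma,\ \frac1{\rho^2}+\frac{N^2}M\Big(\epsilon_u+\frac{\epsilon_v}{\bar d}\Big)^2\Big\},\qquad R_v\asymp R_u+\Psi .
\end{equation}
\end{corollary}

The degree condition holds for all regular graphs, and with $\ell=6$ for all connected unweighted planar graphs. Condition \eqref{null} is equivalent to $\gamma>0$. The last term of the minimum is finite whether or not it holds.

\section{Examples}\label{ex}

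Both examples are in the setting of Corollary~\ref{closed}, with $K,\kappa,\ell$ fixed.

\subsection{Models with an Intercept}

If $\one\in\col(X)$, then $\gamma=0$. By \eqref{rate}, $R_u/M\to0$ if and only if
\[
M\rho^2\to\infty,\qquad \frac{N\epsilon_u}M\to0,\qquad \frac{N\epsilon_v}{M\bar d}\to0 .
\]
The first condition is the one familiar from replicated data. The second says that the mean squared regression residual is $o(1/N)$, so the true counts scatter less than Poisson counts would. The third asks the same of the mean squared increment of $\log p$ along an edge. These requirements are strong, and no estimator can avoid them.

\subsection{A Square Grid}

Take the $\sqrt M\times\sqrt M$ grid with $\rho$ fixed. Let $\epsilon_v=1$, the order obtained by sampling a Lipschitz function on the unit square. Let $\epsilon_u=C_0\epsilon_0\asymp M/N^2$. With an intercept,
\[
R_u/M\asymp\min\{1,\ N^{-2}+N^2/M^2\}.
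\]
Larger counts therefore help only up to $N\asymp\sqrt M$. Beyond that point the variation of $p$ increasingly masks the binomial variance.

Now let $N\asymp\sqrt M$. Since $\lambda_{s+1}\asymp s/M$ for $s<M$, we have $\Psi\asymp M^{1/4}$. Hence $R_u\asymp1$ and $R_v\asymp M^{1/4}$, with or without an intercept. In comparison, the terms $\|\epsilon_y\|^2$ and $\epsilon_v/\lambda_2$ that enter \eqref{old} have orders $\sqrt M$ and $M$.

\section{Conclusion}\label{con}

We determined the minimax risk of graph-based debiasing in the binomial model and showed that the null-space condition is unnecessary. The constants in the upper bound depend on the rank $K$, and the estimator uses the scales $N_i,\rho$ and the tolerances $\epsilon_u,\epsilon_v$. We leave open the sharp dependence on $K$, adaptation to unknown tolerances, neighboring counts of very different sizes, and the sharp rate for $v_0$ when counts are comparable only locally.

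\appendix
\section{Appendix}

\subsection{Proofs of Lemmas \ref{ident}--\ref{mix}}

\paragraph{Lemma \ref{ident}.}
Put $m=np$ and $V=\Var(y)=m-m^2/n$. Then $\E[y(\nu-y)]=\nu m-m^2-V$. Hence
\[
(\nu-1)V-\E[y(\nu-y)]=\nu(V-m)+m^2=m^2(1-\nu/n).
\]

\paragraph{Lemma \ref{hell}.}
For $p,p'\le1/2$ we have $|\sqrt{1-p}-\sqrt{1-p'}|\le|\sqrt p-\sqrt{p'}|$. Part (a) follows because $\mathsf H^2$ is subadditive over independent trials and does not increase when the trials are summed.

For (b), put $m=np$ and $F=\sqrt{P/Q}$ on $\{0,\dots,n'\}$. Since $\E_QF^2=1$, we have $\mathsf H^2=2(1-\E_QF)\le2\Var_QF$. The Efron--Stein inequality bounds the variance by the sum of the expected conditional variances in each trial, which gives
\[
\Var_QF\le p'\sum_{y<n'}(n'-y)Q(y)\big(F(y+1)-F(y)\big)^2 .
\]
The terms with $y>n$ vanish. For $y\le n$,
\[
\frac{F(y+1)^2}{F(y)^2}=\frac{(n-y)(n'-m)}{(n'-y)(n-m)}=1+\frac{(n'-n)(m-y)}{(n'-y)(n-m)} .
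\]
Using $|\sqrt x-1|\le|x-1|$ and $n'\ge n+1$, we obtain
\[
\Var_QF\le\frac{p'(n'-n)^2}{(n-m)^2}\sum_{y\le n}\frac{P(y)(y-m)^2}{n+1-y}.
\]
If $P^+=\Bin(n+1,p)$, then $P(y)/(n+1-y)=P^+(y)/((n+1)(1-p))$. Also $\E_{P^+}(y-m)^2=(n+1)p(1-p)+p^2\le(n+1)p$. The last sum is therefore at most $p/(1-p)$, and
\[
\Var_QF\le\frac{pp'}{(1-p)^3}(n'/n-1)^2\le8p^2(n'/n-1)^2 .
\]

\paragraph{Lemma \ref{mix}.}
In either case, given $(n,T)$, the $n$ points below $T$ are distributed as an independent uniform sample from $[0,T]$. If $x\le T$, then $y$ counts those of them that lie in $[0,x]$. The law of $T$ in (b) is R\'enyi's representation \cite{Renyi}: the variables $j\log(U_{(j+1)}/U_{(j)})$, $1\le j\le b$, are independent standard exponentials. \qed

\subsection{Proof of Lemma \ref{W}}

By construction $j(i)\ne i$, and $j(i)$ is $k(i)$ or a neighbor of $k(i)$. A vertex $k$ has at most two preimages under $j(\cdot)$: the first vertex in the list of those that picked $k$, and the successor of $k$ in the list that contains $k$. This proves the statements about support and sums. In the list of $k$, for $l\ge2$, the ordering by degree gives
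\[
d_{i_l}(f_{i_l}-f_{i_{l-1}})^2\le2d_{i_l}(f_{i_l}-f_k)^2+2d_{i_{l-1}}(f_{i_{l-1}}-f_k)^2 .
\]
Thus $\sum_id_i(f_i-f_{j(i)})^2\le4\sum_id_i(f_i-f_{k(i)})^2$. The right side has expectation $4\sum_{i,k}A_{ik}(f_i-f_k)^2=8f^TLf$. \qed

\subsection{Proof of Proposition \ref{test}}

In this proof $c,C$ depend only on $\kappa$, and $C_k$ also depends on the moment order $k\ge2$. We take $t_0$ large in terms of $\kappa$.

\paragraph{Preliminary bounds.}
Taking $g=0$ or $g=f$ in \eqref{nmean} gives
\begin{equation}\label{basic}
\nm f^2\le\min\Big\{\sum_i\mu_if_i^2,\ \frac{\|f\|^2}{\epsilon_u},\ \frac{f^TLf}{\epsilon_v}\Big\}.
\end{equation}
Clipping $g$ to $[\min_if_i,\max_if_i]$ increases neither term of \eqref{nmean}, so the minimizer has its entries in this interval. If $F$ is $a$-Lipschitz on the interval, using $F(g)$ as a competitor gives
\begin{equation}\label{lip}
\nm{F(f)}\le a\nm f .
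\end{equation}

For martingale differences $D_i$, the inequalities of Burkholder \cite{HH} and Minkowski give $\|\sum_iD_i\|_{L^k}^2\le C_k\sum_i\|D_i\|_{L^k}^2$. Let $Y_i$ be independent and centered, with $\|Y_i\|_{L^k}\le1$. Applying this bound once, and then twice, yields
\begin{equation}\label{mom}
\Big\|\sum_ia_iY_i\Big\|_{L^k}\le C_k\|a\|,\qquad
\Big\|\sum_{i\ne j}a_{ij}Y_iY_j\Big\|_{L^k}\le C_k\Big(\sum_{i\ne j}a_{ij}^2\Big)^{1/2}.
\end{equation}

Put $f=u_0-u$, $q=\E z$ and $\xi=z-q$. Then $q=\exp(f+v_0-(\log\rho)\one)$ has entries in $[e^{-3\kappa},e^{3\kappa}]$. By \eqref{basic} and \eqref{lip},
\begin{equation}\label{q}
\nm q\le e^{3\kappa}(\nm f+1).
\end{equation}
Rosenthal's inequality \cite{HH} gives $\|y_i-n_ip_i\|_{L^k}\le C_k\max(n_ip_i,1)^{1/2}$. Since $\mu_i\ge1$,
\begin{equation}\label{xi}
\|\xi_i\|_{L^k}\le C_k\mu_i^{-1/2}.
\end{equation}

\paragraph{The mean test.}
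If $\|u_0-u\|_*\le5$, then $q\in\mathcal Q$ by \eqref{q}. If $\|u_0-u'\|_*\le5$, the same argument with $u'$ gives $q\in e^h\odot\mathcal Q$. For any $q'=e^h\odot a$ with $a\in\mathcal Q$, \eqref{lip} gives
\[
t^{1/3}\le\nm h\le\nm{\log q'}+\nm{\log a}\le e^{5\kappa}\nm{q'}+6e^{6\kappa}.
\]
For $t\ge t_0$, the compact convex sets $\mathcal Q$ and $e^h\odot\mathcal Q$ are therefore at $\nm\cdot$-distance at least $ct^{1/3}$. By the minimax theorem, the gap in the mean test equals this distance. Applying the constraint on $\phi$ to the vector $(\phi_i/\mu_i)_i$ and using \eqref{basic} gives $\sum_i\phi_i^2/\mu_i\le1$. Hence $\|\phi^T\xi\|_{L^k}\le C_k$ by \eqref{mom} and \eqref{xi}. The error probability is at most $C_kt^{-k/3}$.

\paragraph{The variance test: expectation.}
Here $\nv h\ge t-t^{1/3}\ge t/2$. Under either hypothesis, $\nm f$ and $\nm q$ are at most $Ct^{1/3}$. The set $\Phi$ is invariant under sign changes of coordinates. Hence $\phi_ih_i\ge0$ for all $i$, and $\sum_i|\phi_ix_i|\le\nv x$ for all $x$.

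Define $\mathcal E(x)=\sum_{i,j}N_i|\phi_i|W_{ij}(x_i-x_j)^2$. Since $|\phi_i|\le\min(\rho,w_i)$,
\[
N_i|\phi_i|\le\min(\sigma_i^{-2},d_i/\epsilon_v).
\]
When $W_{ij}>0$, the ratios $N_i/N_j$ and $\sigma_i^2/\sigma_j^2$ lie in $[e^{-2\kappa},e^{2\kappa}]$. Lemma~\ref{W} therefore gives $\mathcal E(g)\le8g^TLg/\epsilon_v$ and $\mathcal E(x-g)\le C\sum_i(x_i-g_i)^2/\sigma_i^2$ for all $x,g$. Minimizing over $g$, we get
\begin{equation}\label{energy}
\mathcal E(x)\le C\nm x^2 .
\end{equation}

By Lemma~\ref{ident}, $\Var(z_i)-\E\hat V_i=\alpha_if_i/N_i$, where
\[
\alpha_i=\frac{N_i}{\nu_i-1}\,q_i^2\,\frac{1-e^{-f_i}}{f_i}\in[e^{-9\kappa},C].
\]
We used $\nu_i\ge2$ and $|f_i|\le2\kappa$, and the last quotient is read as $1$ at $f_i=0$. Put $\beta_i=\sum_jW_{ij}(\alpha_i+\alpha_jN_i/N_j)$, which also lies in $[e^{-9\kappa},C]$. Since $W$ has zero diagonal, independence gives
\[
\E Z=\sum_i\beta_i\phi_if_i+\sum_{i,j}N_i\phi_iW_{ij}(q_i-q_j)^2+\sum_{i,j}\phi_iW_{ij}\alpha_j\frac{N_i}{N_j}(f_j-f_i).
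\]
The second sum is at most $\mathcal E(q)\le Ct^{2/3}$ in absolute value. By Cauchy--Schwarz, the third is at most $C(\sum_i|\phi_i|/N_i)^{1/2}\mathcal E(f)^{1/2}$ in absolute value. This is at most $Ct^{1/3}$, because $\sum_i|\phi_i|/N_i\le\epsilon_0/\epsilon_u\le1$.

If $\|u_0-u\|_*\le5$, the first sum is at most $C\nv f\le C$. If $\|u_0-u'\|_*\le5$, write $f=h+(u_0-u')$ to see that it is at least $e^{-9\kappa}\nv h-C$. So for $t\ge t_0$ we have $\E Z\le e^{-9\kappa}t/8$ in the first case and $\E Z\ge3e^{-9\kappa}t/8$ in the second.

\paragraph{The variance test: fluctuations.}
Let $\zeta_i=\xi_i^2-\hat V_i-\E(\xi_i^2-\hat V_i)$. Then
\[
Z-\E Z=\sum_{i,j}N_i\phi_iW_{ij}\big[2(q_i-q_j)(\xi_i-\xi_j)+(\zeta_i+\zeta_j)-2\xi_i\xi_j\big].
\]
We bound the three parts by \eqref{mom} and \eqref{xi}.

The first part is a deterministic linear form evaluated at $\xi$. By Cauchy--Schwarz, \eqref{energy} and \eqref{basic}, its value at any $x$ is at most $2\mathcal E(q)^{1/2}\mathcal E(x)^{1/2}\le Ct^{1/3}(\sum_i\mu_ix_i^2)^{1/2}$. Its $L^k$ norm is thus at most $C_kt^{1/3}$.

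For the second part, $|\nu_i-y_i|\le e^\kappa N_i$ gives $|\hat V_i|\le Cz_i/\mu_i$, so $\|\mu_i\zeta_i\|_{L^k}\le C_k$. The coefficient of $\mu_i\zeta_i$ is at most $C(|\phi_i|+(W^T|\phi|)_i)/\rho$ in absolute value. The row and column sums of $W$ bound its operator norm by $\sqrt2$, and $\|\phi\|\le\rho$. So the coefficient vector has norm at most $C$, and this part has $L^k$ norm at most $C_k$.

In the third part, the $(i,j)$ term is $(\sqrt{\mu_i}\xi_i)(\sqrt{\mu_j}\xi_j)$ times a coefficient of absolute value at most $C|\phi_i|W_{ij}/\rho$. The squares of these coefficients sum to at most $C$, so this part also has $L^k$ norm at most $C_k$.

Thus $\|Z-\E Z\|_{L^k}\le C_kt^{1/3}$, and the error probability is at most $C_kt^{-2k/3}$. Taking $k=3r$ covers both tests. \qed

\subsection{Proof of Theorem \ref{main}(a)}

Constants may now depend on $K$ and $\kappa$. By Cauchy--Schwarz and $\epsilon_0\le\epsilon_u$,
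\begin{equation}\label{l1}
\nv f\le\sum_iw_i|f_i|\le\frac{\sqrt{\epsilon_0}\,\|f\|}{\epsilon_u}\le\frac{\|f\|}{\sqrt{\epsilon_u}} .
\end{equation}
In particular, a constant vector $h$ with $\|h\|^2=\min(\epsilon_u,M)$ satisfies $(h,h)\in\mathcal D$. Hence
\begin{equation}\label{floor}
\Omega\ge\min(\epsilon_u,M).
\end{equation}

\paragraph{Step 1: error in $\|\cdot\|_*$.}
By \eqref{basic} and \eqref{l1}, $\|f\|_*\le2\|f\|/\sqrt{\epsilon_u}$. So $\|Hu\|_*\le2$ on $\mathcal U$, and the projections of the points of $\mathcal N$ onto $\col(X)$ are $1$-separated. Comparing volumes in this $K$-dimensional space gives, for every $u^\circ\in\mathcal U$,
\begin{equation}\label{count}
\#\{u\in\mathcal N:\|u-u^\circ\|_*\le t\}\le(2t+9)^K .
\end{equation}
This also gives the stated bound on $|\mathcal N|$, since $\|u-\bar u\|_*\le2\kappa\sqrt{M/\epsilon_0}\le2\kappa\max_iN_i$ on $\mathcal U$.

By maximality, some $u^\circ\in\mathcal N$ has $\|u^\circ-u_0\|_*\le5$. Suppose $\|\hat u-u^\circ\|_*\ge t\ge t_0$. One of these two candidates beats the other, so $\Delta(u^\circ)=\max(\Delta(u^\circ),\Delta(\hat u))\ge t$. Proposition~\ref{test} and a union bound over dyadic shells give, for $r>K$,
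\begin{equation}\label{tail}
\PP(\|\hat u-u^\circ\|_*\ge t)\le\sum_{j\ge0}(2^{j+2}t+9)^KC_r(2^jt)^{-r}\le C_r't^{K-r}.
\end{equation}
Taking $r=3K+3$ and using \eqref{count} once more, we obtain
\begin{equation}\label{two}
\E(1+\|\hat u-u_0\|_*)^2\le C,\qquad\sum_{u\in\mathcal N}\PP(\hat u=u)^{1/2}\le C .
\end{equation}

\paragraph{Step 2: Euclidean error.}
First, $\nv x\le1/2$ implies $J(x)\le1$. Indeed, let $x=a+b$ be optimal in \eqref{nvar}. For each $i$, either $|x_i|\le2|a_i|$ or $|x_i|\le2|b_i|$. Hence $J(x)\le4\rho^2\|a\|^2+2\sum_iw_i|b_i|\le2\nv x$.

Let $f=\hat u-u_0$ and $t=1+\|f\|_*$. Let $g$ be the minimizer in \eqref{nmean}, so that $\|g\|_\infty\le\|f\|_\infty\le2\kappa$. Set $h_i=g_i$ if $\epsilon_u\ge1/\mu_i$, and $h_i=f_i$ otherwise. Then
\[
\|f-h\|^2\le\min(t^2\epsilon_u,16\kappa^2M),\qquad\sum_i\mu_i(h_i-g_i)^2\le t^2,\qquad g^TLg\le t^2\epsilon_v .
\]
Also $\|h\|_\infty\le2\kappa$ and $\|Hh\|\le(2+t)\sqrt{\epsilon_u}$, and \eqref{l1} gives $\nv h\le2t$. Therefore $(h,g)/(4\kappa t)\in\mathcal D$, so $\|h\|\le4\kappa t\sqrt\Omega$. By \eqref{floor}, $\|f-h\|$ obeys the same bound. Now \eqref{two} gives $\E\|\hat u-u_0\|^2\le C\Omega$.

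\paragraph{Step 3: the probabilities.}
Write $z^u=q^u+\xi^u$ to show the dependence on the candidate $u$. The clipping interval contains every $p_i$, so
\[
e^{-\kappa}\|\hat v-v_0\|\le\|P_sz^{\hat u}-p/\rho\|\le\|P_s\xi^{\hat u}\|+\|q^{\hat u}-p/\rho\|+\|(I-P_s)p/\rho\| .
\]
The second term is at most $e^{3\kappa}\|\hat u-u_0\|$. The square of the third is at most $(p/\rho)^TL(p/\rho)/\lambda_{s+1}\le e^{2\kappa}\epsilon_v/\lambda_{s+1}$. For fixed $u$, \eqref{mom} and \eqref{xi} give
\[
(\E\|P_s\xi^u\|^4)^{1/2}\le\sum_{j\le s}\|\psi_j^T\xi^u\|_{L^4}^2\le Cs/\mu .
\]
By Cauchy--Schwarz and \eqref{two},
\[
\E\|P_s\xi^{\hat u}\|^2\le\sum_{u\in\mathcal N}\PP(\hat u=u)^{1/2}(\E\|P_s\xi^u\|^4)^{1/2}\le Cs/\mu .
\]
Together these bounds give $\E\|\hat v-v_0\|^2\le C(\Omega+\Psi)$. \qed

\subsection{Proof of Theorem \ref{main}(b)}

Here $c,C$ are absolute constants that do not depend on $\tau$ or $C_0$. We will choose a small $\tau\in(0,1/10]$ first, and then a large $C_0$.

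Take $(h,g)\in\mathcal D$ with $\|h\|^2=\Omega$. Clipping $g$ to $[-1,1]$ preserves \eqref{D}, so assume $\|g\|_\infty\le1$. Assumption~\ref{a2} gives $M\ge C_0\epsilon_0$, and hence $\Omega\ge C_0\epsilon_0$ by \eqref{floor}. For $k\in\{0,1\}$ define
\[
u^k=\bar u+k\tau h,\qquad v^k=(\log\rho)\one-k\tau g,\qquad\nu^k=e^{u^k},\qquad m^k=e^{u^k+v^k}.
\]
We construct random parameters near $(u^k,v^k)$ under which the data have almost the same law for both $k$. Partition the vertices into
\begin{align*}
I_0&=\{i:\ \tau|h_i|>1/N_i,\ \rho^2h_i^2\le w_i|h_i|\},\\
I_p&=\{i:\ \tau|h_i|>1/N_i,\ \rho^2h_i^2>w_i|h_i|,\ \epsilon_v/d_i>\epsilon_u\},
\end{align*}
and the remaining set $I_n$. On $I_0$ the change of variance is too small to detect. On $I_n$ we hide it by randomizing $n_i$, and on $I_p$ by randomizing $p_i$.

\paragraph{Step 1: two close laws.}
Let $b_i^k=\lceil\nu_i^k\rceil$ on $I_0$, and $b_i^k=\lceil\max(\nu_i^0,\nu_i^1)\rceil$ elsewhere. Put
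\[
Q_k=\bigotimes_i\Bin(b_i^k,m_i^k/b_i^k).
\]
Compare the $i$th factors through the intermediate law $\Bin(b_i^1,m_i^0/b_i^1)$. All three success probabilities are at most $\rho e^\tau<1/2$. Outside $I_0$ we have $b_i^0=b_i^1$. On $I_0$ we have $|b_i^1-b_i^0|\le2\tau N_i|h_i|+1\le3\tau N_i|h_i|$. Lemma~\ref{hell} and \eqref{D} give
\[
\mathsf H^2(Q_0,Q_1)\le C\tau^2\Big(\sum_i\mu_i(h_i-g_i)^2+\sum_{i\in I_0}\rho^2h_i^2\Big)\le2C\tau^2 .
\]
Total variation is at most $\mathsf H$, so it is at most $1/4$ for small $\tau$.

\paragraph{Step 2: random parameters.}
Fix $k$ and omit it from $b,\nu,m$. Independently at each vertex, apply Lemma~\ref{mix} with $b=b_i$ and $x=m_i/b_i$. The resulting vector $y$ has law $Q_k$ exactly.
\begin{itemize}
\item For $i\notin I_p$, use (a) with $T_i=\nu_i/b_i$. Then $p_i=e^{v_i^k}$, $\E n_i=\nu_i$, and $\Var(n_i)\le b_i-\nu_i$.
\item For $i\in I_p$, use (b) with $n_i=\lceil\nu_i\rceil$. Then $p_i=e^{v_i^k}\nu_i/(b_iT_i)$.
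\end{itemize}
Note that $b_i-\nu_i\le1$ on $I_0$, and $b_i-\nu_i\le1+2\tau N_i|h_i|$ elsewhere.

Let $\mathcal G$ be the event that $n_i\ge\nu_i/2$ for all $i\notin I_p$ and $T_i\ge1/2$ for all $i\in I_p$. By the Chernoff bound, the first condition fails at $i$ with probability at most $e^{-\nu_i/8}$. The second fails only if at least $n_i+1\ge e^{-\tau}b_i\ge0.9b_i$ of the uniform points lie below $1/2$. By Hoeffding's inequality this has probability at most $e^{-0.32b_i}$. Therefore
\[
\PP(\mathcal G^c)\le Me^{-c\min_iN_i}\le M^{1-cC_0}\le1/16
\]
for large $C_0$. Since $\nu_i/b_i\in[0.8,1]$ and $2e^{0.1}<e$, on $\mathcal G$ we have $n_i\in[N_i/e,eN_i]$ and $p_i\in[\rho/e,e\rho]$. In particular $p_i<1$.

\paragraph{Step 3: the parameters lie in $\Theta$.}
Put $\alpha=\log n-u^k$ and $\beta=\log p-v^k$ on $\mathcal G$, and $\alpha=\beta=0$ off $\mathcal G$. Let $\eta_i=\tau|h_i|/N_i$. Outside $I_p$ we have $|\alpha_i|\le2|n_i-\nu_i|/\nu_i$ and $\beta_i=0$. On $I_p$ we have $|\alpha_i|\le1/\nu_i$ and $\eta_i>N_i^{-2}$. There, by Lemma~\ref{mix}(b), the variable $\log p_i-v_i^k=-\log T_i-\log(b_i/\nu_i)$ has mean at most $2/\nu_i$ in absolute value and variance at most $(b_i-n_i)/n_i^2$. Consequently
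\[
\E\alpha_i^2\le C\big(N_i^{-2}+\eta_i1_{\{i\in I_n\}}\big),\qquad\E\beta_i^2\le C\eta_i1_{\{i\in I_p\}} .
\]

A vertex of $I_n$ either has $\eta_i\le N_i^{-2}$, or contributes $w_i|h_i|\ge|h_i|/(2N_i\epsilon_u)$ to $J(h)$. A vertex of $I_p$ contributes $w_i|h_i|\ge d_i|h_i|/(2N_i\epsilon_v)$ to $J(h)$. From $J(h)\le1$ and Cauchy--Schwarz we get
\[
\sum_{i\in I_n}\eta_i\le\epsilon_0+2\tau\epsilon_u,\qquad
\sum_{i\in I_p}d_i\eta_i\le2\tau\epsilon_v,\qquad
\sum_i\eta_i\le\sqrt{\epsilon_0\Omega}\le\frac\Omega{\sqrt{C_0}} .
\]
Since $\beta^TL\beta\le2\sum_id_i\beta_i^2$, it follows that
\[
\E\|\alpha\|^2\le C(\tau+C_0^{-1})\epsilon_u,\qquad
\E\,\beta^TL\beta\le C\tau\epsilon_v,\qquad
\E(\|\alpha\|^2+\|\beta\|^2)\le\frac{C\Omega}{\sqrt{C_0}} .
\]
Choose $\tau$ small and then $C_0$ large. By Markov's inequality, the event
\[
\mathcal G'=\mathcal G\cap\big\{\|\alpha\|^2\le\epsilon_u/4,\ \ \beta^TL\beta\le\epsilon_v/4,\ \ \max(\|\alpha\|,\|\beta\|)\le\tau\sqrt\Omega/8\big\}
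\]
has probability at least $7/8$. On $\mathcal G'$ we have $\|H\log n\|\le(\tau+\frac12)\sqrt{\epsilon_u}$ and $\|L^{1/2}\log p\|\le(\tau+\frac12)\sqrt{\epsilon_v}$, so $(n,p)\in\Theta$. The event $\mathcal G'$ is determined by $(n,p)$. On it, the conditional law of $y$ given $(n,p)$ is $\bigotimes_i\Bin(n_i,p_i)$.

\paragraph{Step 4: reduction to testing.}
Let $\tilde u$ be any estimator and put $B_k=\{\|\tilde u-u^k\|\ge\tau\sqrt\Omega/4\}$. Since $\|u^1-u^0\|\ge\tau\sqrt\Omega/2$, the events $B_0,B_1$ cover the sample space. Step 1 gives $Q_0(B_0)+Q_1(B_1)\ge3/4$, so $Q_k(B_k)\ge3/8$ for some $k$. In the construction for that $k$, the event $B_k\cap\mathcal G'$ has probability at least $1/4$, and on it $\|\tilde u-\log n\|\ge\tau\sqrt\Omega/8$. Conditioning on $(n,p)$ gives
\[
\sup_\Theta\E\|\tilde u-u_0\|^2\ge\E\big[1_{\mathcal G'}\|\tilde u-\log n\|^2\big]\ge\tau^2\Omega/256 .
\]
This proves (b). \qed

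\subsection{Proof of Theorem \ref{main}(c)}

Keep $(h,g)$ from the previous proof. If $\|g\|\ge\sqrt\Omega/2$, Step 4 applies to $v^0,v^1$ and gives $R_v\ge\tau^2\Omega/256$. Otherwise $\sqrt\Omega/2\le\|h-g\|\le\mu^{-1/2}$, so $\Omega\le4\Psi$. It therefore suffices to prove $R_v\ge c\Psi$, with constants now depending on $\kappa$.

Let $\Psi'=\max_s\min(s/\mu,\epsilon_v/\lambda_s)$. At the largest $s$ with $s/\mu\le\epsilon_v/\lambda_s$, both $s/\mu$ and $\epsilon_v/\lambda_{s+1}$ are at most $\Psi'$. Thus $\Psi\le2\Psi'$. Now let $s$ attain $\Psi'$ and put $a^2=\Psi'/s\le1/\mu\le1$. For $\theta\in[-a,a]^s$ set
\[
f=\sum_{j\le s}\theta_j\psi_j,\qquad n_i=\lceil N_i\rceil,\qquad v_i(\theta)=\log\rho+\sin f_i .
\]
These parameters lie in $\Theta$, since $\|H\log n\|^2\le\epsilon_0$ and $v^TLv\le f^TLf\le\lambda_ssa^2\le\epsilon_v$.

Give the $\theta_j$ independent priors with density $a^{-1}\cos^2(\pi\theta_j/(2a))$. The van Trees inequality \cite{GL} in the coordinate $\theta_j$ states that every estimator $\tilde v$ satisfies
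\[
\E\big(\psi_j^T\tilde v-\psi_j^Tv(\theta)\big)^2\ge\frac{\big(\E\,\partial_j\psi_j^Tv(\theta)\big)^2}{\E\,\mathcal I_j(\theta)+\pi^2/a^2},
\]
where $\mathcal I_j$ is the Fisher information for $\theta_j$. Since $p_i\le e/4$ and the $N_i$ are comparable,
\[
\mathcal I_j(\theta)=\sum_i\frac{n_ip_i}{1-p_i}\psi_j(i)^2\cos^2f_i\le C\mu\le C/a^2 .
\]
Also $\E f_i^2\le a^2\le1$, so $\E\cos f_i\ge1/2$. Hence $\E\,\partial_j\psi_j^Tv=\sum_i\psi_j(i)^2\E\cos f_i\ge1/2$. Summing over $j\le s$ gives $R_v\ge csa^2=c\Psi'\ge c\Psi/2$. \qed

\subsection{Proof of Corollary \ref{compare}}

Put $S=\sqrt{\epsilon_u}+\mu^{-1/2}+\sqrt{\epsilon_v/\lambda_2}$. For $(h,g)\in\mathcal D$, write $g=g_1+g_2$ with $g_1$ constant and $g_2\perp\one$. Then
\[
\sqrt\delta\,\|g_1\|=\|Hg_1\|\le\|Hh\|+\|h-g\|+\|g_2\|\le S .
\]
Hence $\|h\|\le\|g_1\|+S\le2S/\sqrt\delta$. Taking $s=1$ gives $\Psi\le S^2$. Now apply Theorem~\ref{main}(a). \qed

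\subsection{Proof of Corollary \ref{closed}}

Put $\sigma^2=\epsilon_u+1/\mu$, $B=N(\epsilon_u+\epsilon_v/\bar d)$ and $r^2=\min(M,1/\gamma,\rho^{-2}+B^2/M)$. By Theorem~\ref{main} it suffices to show $\Omega\asymp r^2$. Constants depend on $\kappa$ and $\ell$.

\paragraph{Upper bound.}
Let $(h,g)\in\mathcal D$. Clearly $\|h\|^2\le M$. Since $\|Hg\|^2\le2\sigma^2$, we have $\gamma\|g\|^2\le3$. The Rayleigh quotient at $\one$ shows $\gamma\le\sigma^{-2}$. Hence $\|h\|\le\|g\|+\sigma\le3/\sqrt\gamma$.

Next split $h=a+b$ by coordinates, according to which term attains the minimum in $J(h)$. Then $\|a\|\le1/\rho$ and $\|b\|_1\le\max_i1/w_i\le CB$. The columns of $I-H$ have norm at most $\sqrt{\ell/M}$, so
\[
\|h\|\le\|Hh\|+\|a\|+\|(I-H)b\|\le\sqrt{\epsilon_u}+1/\rho+CB/\sqrt M .
\]
Finally, $\sqrt{\epsilon_u}\le\epsilon_u/\sqrt{\epsilon_0}\le e^\kappa B/\sqrt M$. Thus $\Omega\le Cr^2$.

\paragraph{Lower bound.}
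Any $h\in\col(X)$ with $\sum_i\mu_ih_i^2=1$ satisfies $(h,0)\in\mathcal D$, so $\Omega\ge e^{-\kappa}/\mu$. With \eqref{floor} this gives $\Omega\ge c\min(M,\sigma^2)$, which settles the case $r<4\sigma$.

Let $r\ge4\sigma$, and take an eigenvector $g_0$ for $\gamma$ with $\|g_0\|=r$. Since $\gamma r^2\le1$, we have $\|Hg_0\|\le\sigma$ and $g_0^TLg_0\le\epsilon_v$. The vector $x=(I-H)g_0$ satisfies $\|x\|_\infty\le r\sqrt{\ell/M}$. Clip $g_0$ at the levels $\pm r\sqrt{\ell/M}$ to obtain $g$. Then $\|x-g\|\le\sigma$ and $g^TLg\le\epsilon_v$. Set $h=x$ if $\epsilon_u\le1/\mu$, and $h=g$ otherwise. In both cases
\[
r/2\le\|h\|\le r,\quad\|h\|_\infty\le r\sqrt{\ell/M}\le\sqrt\ell,\quad h^THh\le2\epsilon_u,\quad\sum_i\mu_i(h_i-g_i)^2\le2e^\kappa .
\]
The map $d\mapsto1/(\epsilon_u+\epsilon_v/d)$ is concave, so $\sum_iw_i\le M/B$. Since $r^2\le2\max(\rho^{-2},B^2/M)$,
\[
J(h)\le\min\big(\rho^2r^2,\ r\sqrt{\ell M}/B\big)\le C .
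\]
As $J(ch)\le cJ(h)$ for $0<c\le1$, a fixed positive multiple of $(h,g)$ lies in $\mathcal D$. Hence $\Omega\ge cr^2$. \qed

\end{document}
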